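\documentclass[article,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{\textbf{Modelling Assumption}}

\newcommand{\normal}{\mathsf{Normal}}
\newcommand{\alerted}{\mathsf{Alerted}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\odds}{\operatorname{odds}}
\newcommand{\rhi}{\overline{r}}
\newcommand{\rlo}{\underline{r}}

\begin{document}

\title{Covert Targeting of Finite-State Consumers: Differential Privacy and Mutual Information as Limiting Game Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retailer that secretly tracks a consumer can match coupons to her interests, but too many good matches will alert her. Huang, Sankar and Sarwate modeled this reaction by a finite Markov chain, as an alternative to differential privacy and information-theoretic measures. We let the consumer choose the chain, and show that both measures return as values of the resulting game. Her interests are i.i.d.\ with a known law on a finite set. She has $K$ levels of suspicion, yields no profit while ``Alerted,'' and may be ``Alerted'' for at most a fraction $e^{-K\eps}$ of discounted time when she is not tracked. As the discount factor tends to one and then $K$ grows, the retailer's profit converges to the optimum under $\eps$-local differential privacy, whether or not it sees her level. If her transitions may also depend on the date and on her own past interests, a retailer that sees her level still earns the optimal profit penalized by mutual information, and earns no more when the profit takes two values. A retailer that cannot see her level then gains nothing from tracking in the limit. For time-invariant chains we also find the exact trade-off for every $K$, when all coupons are equally profitable if sent blindly and a patient retailer sees the level and may start from any level.

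\textbf{Keywords-}Privacy, Markov decision processes, local differential privacy, finite memory, retailer-consumer games.
\end{abstract}

\section{Introduction}
A retailer that can infer what a customer needs can send her coupons for exactly those goods. If the offers fit too well, she concludes that she is being watched and shops elsewhere. Retailers know this. In the best known case, a chain that had learned to predict pregnancies mixed unrelated items into its mailers so that the relevant ones would look accidental~\cite{duhigg}. How much noise of this kind must a retailer add, and in what form?

Huang, Sankar and Sarwate~\cite{hss} proposed to study such interactions through the consumer's behavior. They describe her by a finite Markov chain with ``Normal'' and ``Alerted'' states, let its transitions depend on the coupon, and derive threshold policies for the retailer. Their motivation was that differential privacy and information theory measure risk and leave out what a consumer experiences. In their work the chain is given, and strategic consumers are left as an open direction. Here the consumer chooses her chain. No privacy constraint is imposed on the retailer, and no privacy measure appears in anyone's payoff. Nevertheless, the two standard measures determine the outcome.

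\subsection{Main Contributions}
The consumer commits to a chain with $K$ levels of suspicion, driven by how each coupon relates to her current interest. She must tolerate coincidences: a retailer that does not track her may leave her ``Alerted'' for at most a fraction $\alpha$ of discounted time. Subject to this, she minimizes what a tracking retailer can earn. Except where stated, interests are i.i.d.\ with a known law, $\alpha=e^{-K\eps}$, and limits are taken as the discount factor tends to one and then $K\to\infty$.
\begin{enumerate}
\item \emph{Time-invariant chains yield differential privacy.} The limiting value is the optimal profit under $\eps$-local differential privacy (LDP). The retailer approaches it with a memoryless LDP policy that needs no knowledge of her chain. Unlimited memory and full knowledge of her state add nothing in the limit.
\item \emph{The trade-off is exact for every $K$.} Suppose that all coupons are equally profitable when sent blindly. We give a closed form for the least $\alpha$ that holds a patient, fully informed retailer to a given profit from every starting level. A birth--death chain attains it.
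\item \emph{Time-dependent chains yield mutual information.} Let her transitions also depend on the date and on her own past interests. A retailer that sees her level still earns the maximum of profit minus $(R/\eps)I(S;X)$, where $R$ is the range of the profit and $I(S;X)$ is the mutual information between interest and coupon. This lower bound holds for arbitrarily correlated interests. It is the limiting value when interests are i.i.d.\ and the profit takes two values.
\item \emph{A calendar and a hidden level together defeat tracking.} If the retailer sees only whether she is ``Alerted,'' two levels and knowledge of the date remove all gain from tracking in the limit.
\end{enumerate}

\subsection{Related Work}
Differential privacy~\cite{dmns} and its local form~\cite{klnrs} are usually imposed as constraints. Kairouz, Oh and Viswanath~\cite{kov} characterize optimal LDP mechanisms by linear programming, and Cummings et al.~\cite{clpr} study how an imposed privacy level changes an advertising equilibrium. Issa, Wagner and Kamath~\cite{iwk} interpret LDP through an adversary who guesses a secret. Closest in aim is the work of Chen, Sheffet and Vadhan~\cite{csv}, who ask whether randomized response arises in one-shot coupon games and find that the answer depends on the payments. In our game the privacy notion is fixed by the consumer's memory, and LDP arises for every profit function.

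Our closest technical antecedent is hypothesis testing with finite memory; see~\cite{bos} for a survey. Hellman and Cover~\cite{hc} showed that the error of a time-invariant automaton testing two fixed i.i.d.\ laws is governed by the extreme likelihood ratios, and they introduced randomized birth--death testers. Theorem~\ref{thm:dp}(a) adapts their bound, using the Markov chain tree theorem as Leighton and Rivest do~\cite{lr}. Cover~\cite{cover} showed that a time-varying automaton of constant size can make the error vanish, and Theorem~\ref{thm:hidden} uses a randomized form of his block test. Managoli and Prabhakaran~\cite{mp} bound the error of time-invariant testers against an adversary that sees the state. Our main new arguments are the converse in Theorem~\ref{thm:exact}, which is exact at each $K$, and Theorem~\ref{thm:mi}(a). The latter shows that an informed adversary restores an exponential limit even for time-varying automata, and identifies the exponent for two-valued profits. We are not aware of an earlier result of that kind.

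Against detectors with unlimited memory, covert activity obeys square-root laws, so its rate vanishes with the horizon~\cite{bgt,hwp}. Here the rate can stay positive. Finite memory is also known to sustain reputations in repeated games~\cite{ekmekci,monte}. We borrow the gain--loss duality of Bernardo and Ledoit~\cite{bl}, the rate--distortion duality of Blahut~\cite{blahut}, and the cumulative sum test of Page~\cite{page}.

Section~\ref{sec:model} defines the game and states the main theorem. Section~\ref{sec:markov} treats time-invariant consumers and Section~\ref{sec:diary} treats time-dependent ones. Section~\ref{sec:hidden} covers hidden levels and correlated interests, and Section~\ref{sec:concl} lists open problems. The longer proofs are in the appendices.

\section{System Model}
\label{sec:model}
Time is indexed by $t=0,1,\dots$. In each period the consumer has an interest $S_t$ in a finite set $\cS$, and the retailer sends a coupon $X_t$ from a finite set $\cX$. The discount factor is $\beta\in(0,1)$. We write $T=\beta/(1-\beta)$, $\odds(a)=a/(1-a)$ and $z^\pm=\max\{\pm z,0\}$. Logarithms are natural.

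\subsection{Consumer Model}
\begin{assumption}{\textbf{(Interests)}}
\textit{The interests are exogenous and, unless stated otherwise, i.i.d.\ with a known law $p$ of full support. We write $S$ for a variable with this law.}
\end{assumption}

\begin{assumption}{\textbf{(Sensitivity)}}
\textit{The consumer's state $G_t$ lies in a finite set $\cN\cup\cA$. The set $\cN$ consists of at most $K$ $\normal$ states, called levels. The disjoint set $\cA$ consists of any finite number of $\alerted$ states. She chooses the initial state and the transition probabilities.}
\end{assumption}

A \emph{Markov consumer} draws $G_{t+1}$ from a fixed kernel $\Lambda(\cdot\mid G_t,S_t,X_t)$. For a function $\psi$ of the state we put $\Lambda\psi(k,s,x)=\sum_j\Lambda(j\mid k,s,x)\psi(j)$.

A \emph{diary consumer} may use kernels $\Lambda_t(\cdot\mid G_t,S_0,\dots,S_t,X_t)$. She knows the date and her own past, but she remembers past coupons only through $G_t$. Every Markov consumer is a diary consumer.

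\subsection{Retailer Model}
The retailer earns $r(S_t,X_t)\ge0$ if $G_t\in\cN$ and nothing if $G_t\in\cA$. A policy $\pi$ has profit and alert fraction
\begin{align}
J(\pi)&=(1-\beta)\,\E\sum_{t\ge0}\beta^t r(S_t,X_t)\one_{\cN}(G_t),&
A(\pi)&=(1-\beta)\,\E\sum_{t\ge0}\beta^t\one_{\cA}(G_t).
\end{align}
A tracking retailer knows the consumer's kernels, has unlimited memory, may randomize, and sees $S_t$ before choosing $X_t$. It is \emph{informed} if it also sees $G_t$. It is \emph{uninformed} if it sees only whether $G_t\in\cA$. Additional noisy feedback about the level, of the kind considered in~\cite{hss}, lies between these cases.

The best and worst profits of a blind offer, and the profit of perfect targeting, are
\begin{equation}
\rhi=\max_x\E\, r(S,x),\qquad \rlo=\min_x\E\, r(S,x),\qquad r^*=\E\max_x r(S,x).
\end{equation}
We assume $r^*>\rhi$, since otherwise tracking is worthless. This implies $\rhi>0$. Let $r_{\min}$ and $r_{\max}$ be the extreme values of $r$, and let $R=r_{\max}-r_{\min}$.

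\subsection{The Game}
\begin{assumption}{\textbf{(Tolerance of coincidences)}}
\textit{A consumer is admissible at $\alpha\in(0,1)$ if $A\le\alpha$ for every sequence of coupons fixed in advance.}
\end{assumption}

The same bound then holds for coupons drawn i.i.d.\ from any law $Q$, independently of everything else. The \emph{value} of the game is
\begin{equation}
v(K,\alpha,\beta)=\inf_{\text{admissible consumers}}\ \sup_\pi J(\pi).
\end{equation}
There is one version for each type of consumer and each type of retailer. A retailer that does not track can secure $(1-\alpha)\rhi$. For small $\alpha$, therefore, $v-\rhi$ measures the gain from tracking that the consumer cannot prevent.

\subsection{Two Privacy Benchmarks}
A channel $W(x\mid s)$ is \emph{$\eps$-LDP} if $W(x\mid s)\le e^\eps W(x\mid s')$ for all $x,s,s'$. Let $\eps(W)\in[0,\infty]$ be the least such $\eps$. We write $\E_W$ for expectation under $p(s)W(x\mid s)$ and $\E_Q$ for expectation under $p(s)Q(x)$. Define
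\begin{equation}
U(\eps)=\max_{W:\ \eps(W)\le\eps}\E_W r,\qquad
F(\eps)=\max_W\Big\{\E_W r-\frac{R}{\eps}\,I(S;X)\Big\}.
\end{equation}
Both are nondecreasing and at least $\rhi$, and $F$ is continuous on $(0,\infty)$.

\subsection{Summary of Main Results}
\begin{theorem}
\label{thm:main}
Fix $\eps>0$. As $K\to\infty$, both $\liminf_{\beta\to1}v(K,e^{-K\eps},\beta)$ and $\limsup_{\beta\to1}v(K,e^{-K\eps},\beta)$ converge to the following limits.
\begin{center}
\begin{tabular}{l|c|c}
 & Informed retailer & Uninformed retailer\\ \hline
Markov consumer & $U(\eps)$ & $U(\eps)$\\
Diary consumer & $F(\eps)$, if $r$ takes two values & $\rhi$
\end{tabular}
\end{center}
For general $r$, all limit points in the lower left case lie in $[F(\eps),U(\eps)]$.
\end{theorem}

The proof is assembled in Appendix~\ref{app:main}. As an example, take $m$ equally likely interests, one coupon for each, and $r(s,x)=\one\{x=s\}$. By symmetry,
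\begin{equation}
\label{eq:example}
U(\eps)=\frac{e^\eps}{e^\eps+m-1},\qquad F(\eps)=\frac1\eps\log\frac{e^\eps+m-1}{m},\qquad \rhi=\frac1m .
\end{equation}
The first value is attained by randomized response. For $m=2$ and $\eps=1$ the three values are about $0.73$, $0.62$ and $0.50$.

\section{Optimal Policies for Markov Consumers}
\label{sec:markov}

\subsection{Properties of Private Channels and Ladder Consumers}
Call $z:\cS\times\cX\to\mathbb R$ an \emph{$\eps$-score} if
\begin{equation}
\label{eq:score}
e^\eps\,\E\, z(S,x)^+\le\E\, z(S,x)^-\qquad\text{for every }x.
\end{equation}
The first lemma links scores to differential privacy.

\begin{lemma}
\label{lem:dual}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] If $W$ is $\eps$-LDP, there are a law $Q$ and a number $c\in[e^{-\eps},1]$ with $cQ(x)\le W(x\mid s)\le ce^\eps Q(x)$ for all $s,x$.
\item[(b)] Let $W$ attain $U(\eps)$ and let $Q$ be as in (a). Every $\nu:\cS\to\mathbb R$ with $\E\,\nu(S)\le U(\eps)$ satisfies
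\[
\E_Q(r-\nu)^+\ge\frac{U(\eps)-\E_Q r}{e^\eps-1}.
\]
\item[(c)] There is $\nu^*:\cS\to\mathbb R$ such that $\E\,\nu^*(S)=U(\eps)$ and $r-\nu^*$ is an $\eps$-score.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Put $cQ(x)=\min_sW(x\mid s)$. Summing the two inequalities over $x$ gives $c\le1\le ce^\eps$.

(b) Adding a positive constant to $\nu$ cannot increase the left side, so assume $\E\,\nu(S)=U(\eps)$. For $z=r-\nu$, part (a) gives $0=\E_Wz\le c(e^\eps\E_Qz^+-\E_Qz^-)$. Now substitute $\E_Qz^-=\E_Qz^++U(\eps)-\E_Qr$.

(c) The number $U(\eps)$ is the value of a linear program. Each column $W(x\mid\cdot)$ lies in the cone $\mathcal C=\{w\ge0: w(s)\le e^\eps w(s')\ \forall s,s'\}$, and each row sums to one. Attach the multiplier $p(s)\nu(s)$ to row $s$. Strong duality gives $\nu^*$ with
\[
U(\eps)=\E\,\nu^*(S)+\sum_x\sup_{w\in\mathcal C}\E\big[w(S)\big(r(S,x)-\nu^*(S)\big)\big].
\]
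Each supremum is over a cone and is finite, so it equals zero. Taking $w=e^\eps$ where $r(\cdot,x)>\nu^*$ and $w=1$ elsewhere gives \eqref{eq:score}.
\end{IEEEproof}

A score defines a consumer as follows. Let $\gamma,\delta>0$ satisfy $T\min\{\gamma,\delta\}\ge\max|z|$. The \emph{ladder} $(z,\gamma,\delta)$ has levels $1,\dots,K$, starts at level $1$, and has one absorbing $\alerted$ state. With $z=z(S_t,X_t)$, she moves
\begin{itemize}
\item from level $k<K$ to $k+1$ with probability $z^+/(T\delta)$;
\item from level $k>1$ to $k-1$ with probability $z^-/(T\delta)$;
\item from level $K$ to $\alerted$ with probability $z^+/(T\gamma)$.
\end{itemize}
Otherwise she stays where she is.

\begin{lemma}
\label{lem:ladder}
Let $z$ be an $\eps$-score with $\eps>0$, and let $M\ge-\E\,z(S,x)$ for all $x$.
\begin{enumerate}
\item[(a)] From any initial state of the ladder, for any interest process and any policy,
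\[
(1-\beta)\,\E\sum_t\beta^tz(S_t,X_t)\one_\cN(G_t)\le\gamma A(\pi)+K\delta .
\]
\item[(b)] For i.i.d.\ interests, every fixed coupon sequence has $A\le a^*$, where
\[
\odds(a^*)=\frac{M}{\gamma(e^{K\eps}-1)}.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Let $h(k)=\gamma+(K-k)\delta$ and $h(\alerted)=0$. At every level, $T(\Lambda h(k,s,x)-h(k))\le-z(s,x)$. Since $h(k)\ge\gamma$, every state satisfies
\[
(1-\beta)(z(s,x)+\gamma)\one_\cN(k)+\beta\Lambda h(k,s,x)\le h(k).
\]
Evaluate this at time $t$, multiply by $\beta^t$, take expectations and sum. The left side of (a) plus $\gamma(1-A(\pi))$ is then at most $h(G_0)\le\gamma+K\delta$.

(b) Let $\kappa=(1-a^*)/(\gamma(e^{K\eps}-1))$, so that $\kappa M=a^*$. Define
\[
\phi(1)=a^*,\qquad\phi(k+1)=\phi(k)+\kappa\delta(e^{k\eps}-1)\quad(k<K),\qquad\phi(\alerted)=1 .
\]
Fix $x$, and put $a=\E\,z(S,x)^+$ and $b=\E\,z(S,x)^-$. Note that $(1-\phi(K))/\gamma\le\kappa(e^{K\eps}-1)$. Hence at every level $k$,
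\begin{equation}
\label{eq:phi}
T\,\E\big[\Lambda\phi(k,S,x)-\phi(k)\big]\le\kappa\big[a(e^{k\eps}-1)-b(e^{(k-1)\eps}-1)\big]\le\kappa(b-a)\le a^*\le\phi(k),
\end{equation}
where the second inequality is \eqref{eq:score}. Thus $(1-\beta)\one_\cA(k)+\beta\,\E\,\Lambda\phi(k,S,x)\le\phi(k)$ in every state. Since $S_t$ is independent of $G_t$, summing as in (a) gives $A\le\phi(1)=a^*$.
\end{IEEEproof}

\subsection{Optimal Consumer Structure}
A retailer may build trust first and begin tracking later. In the spirit of Lorden's criterion~\cite{lorden}, let $V^{\max}$ be the optimal profit of an informed retailer, maximized over the consumer's starting state. Put $B=\max|r-\nu^*|$, which depends only on $p$, $r$ and $\eps$.

\begin{theorem}
\label{thm:exact}
Let $K\ge1$ and $\eps>0$.
\begin{enumerate}
\item[(a)] If $U(\eps)>\rhi$ and
\[
\odds(\alpha)\le\frac{1-\rhi/U(\eps)}{e^{K\eps}-1},
\]
then every admissible Markov consumer has $V^{\max}\ge U(\eps)$, for every $\beta$.
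\item[(b)] If $T\ge B/U(\eps)$ and
\[
\odds(\alpha)\ge\frac{1-\rlo/U(\eps)}{e^{K\eps}-1},
\]
then the ladder $(r-\nu^*,U(\eps),B/T)$ is admissible and has $V^{\max}\le U(\eps)+KB/T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. When $\rhi=\rlo$ the two thresholds coincide. At that value of $\alpha$, the least achievable $V^{\max}$ tends to $U(\eps)$ as $\beta\to1$, for every fixed $K$.

In example \eqref{eq:example} the exact trade-off reads
\[
\odds(\alpha)=\Big(1-\frac1m\Big)\frac{1-e^{-\eps}}{e^{K\eps}-1}.
\]
There $\nu^*$ may be taken constant. The optimal consumer then has one transition matrix for coupons that match her interest and another for those that do not. This is the form of coupon dependence postulated in~\cite{hss}.

\subsection{Optimal Retailer Structure}
For a channel $W$, let $\pi_W$ draw $X_t$ from $W(\cdot\mid S_t)$ while the consumer is $\normal$. While she is $\alerted$, it draws $X_t$ from $Q\propto\min_sW(\cdot\mid s)$, or arbitrarily if this minimum vanishes identically. The policy is uninformed and does not depend on her chain. For any policy and any $D\subseteq\cX$, define the discounted frequency
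\[
\mu(D\mid s)=(1-\beta)\sum_t\beta^t\,\Prob(G_t\in\cN,\ X_t\in D\mid S_t=s).
\]
The next theorem shows that LDP suffices to escape notice, and that each LDP inequality is enforced by some consumer.

\begin{theorem}
\label{thm:dp}
Let $\eps>0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $W$ is $\eps$-LDP, then for every admissible Markov consumer and every $\beta$,
\[
\odds(A(\pi_W))\le e^{K\eps}\odds(\alpha).
\]
\item[(b)] Fix $s\ne s'$ and $D\subseteq\cX$, and put
\[
\gamma=\frac{e^\eps-1}{\odds(\alpha)(e^{K\eps}-1)},\qquad B'=\frac{e^\eps}{\min_up(u)}.
\]
If $T\ge B'/\gamma$, there is an admissible Markov consumer against whom every policy, informed or not, satisfies
\[
\mu(D\mid s)\le e^\eps\mu(D\mid s')+\gamma A(\pi)+KB'/T .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:value}
Let $\alpha=e^{-K\eps}$ with $\eps>0$ fixed. If $K\to\infty$ and $K(1-\beta)\to0$, then for Markov consumers $v\to U(\eps)$, against either type of retailer. Policies of the form $\pi_W$ approach this value against all admissible Markov consumers at once.
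\end{corollary}

In particular, the limit does not depend on which side commits first. The next corollary recovers the LDP parameter from behavior alone.

\begin{corollary}
\label{cor:oper}
Fix $\alpha$ and a channel $W$. Let $\Gamma_K(W)$ be the supremum of $\odds(A(\pi_W))$ over all $\beta$ and all admissible Markov consumers with $K$ levels. Then
\[
\lim_{K\to\infty}\frac1K\log\Gamma_K(W)=\eps(W).
\]
\end{corollary}

Theorem~\ref{thm:dp} and both corollaries are proved in Appendix~\ref{app:dp}.

\section{Consumers with Time Dependent Transitions}
\label{sec:diary}
The retailer's guarantees above rely on a stationary distribution, which a diary consumer need not have. She can also reuse her levels for different tests on different dates. An informed retailer can still hide from her. In the proof, the retailer divides a privacy budget of about $\log(1/\alpha)$ among her states, and divides it afresh in every period.

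We use the standard dual form of $F$~\cite{blahut}. Put $\xi=(r-r_{\min})/R\in[0,1]$.

\begin{lemma}
\label{lem:blahut}
For $\eps>0$ there is a law $Q$ such that $\nu(s)=\eps^{-1}\log\sum_xQ(x)e^{\eps\xi(s,x)}$ satisfies
\[
F(\eps)=r_{\min}+R\,\E\,\nu(S),\qquad \E\,e^{\eps(\xi(S,x)-\nu(S))}\le1\quad\text{for every }x.
\]
\end{lemma}

\begin{IEEEproof}
The mutual information is the minimum over $Q$ of the mean relative entropy of $W(\cdot\mid S)$ with respect to $Q$. For fixed $Q$, the Gibbs variational formula evaluates the maximum over $W$ as $r_{\min}+R\,\E\,\nu(S)$. Choose $Q$ to maximize this expression. Its derivative toward the point mass at $x$ is nonpositive, which is the second claim.
\end{IEEEproof}

\begin{theorem}
\label{thm:mi}
\leavevmode
\begin{enumerate}
\item[(a)] Let the interests be any exogenous process in which each $S_t$ has law $p$, and put $L=\log(1+1/\alpha)$. For every $K$, every $\beta$ and every admissible diary consumer, an informed retailer has
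\[
\sup_\pi J(\pi)\ge F\Big(\frac LK\Big)-\frac{r_{\max}}{L}.
\]
\item[(b)] Let the interests be i.i.d., let $r$ take two values, and let $\eps>0$ and $T\ge R/F(\eps)$. There is a diary consumer with $K$ levels against whom every policy has $J\le F(\eps)+KR/T$, and every fixed coupon sequence has
\[
A\le\frac{R}{F(\eps)}\,e^{-(K-1)\eps}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mi}. The consumer in (b) counts matching coupons and deducts the allowance $\nu(S_t)$ in each period. She needs the diary only for the fractional part of the accumulated allowance. In example \eqref{eq:example} the allowance is constant, so knowing the date is enough.

\section{Policies under Hidden Levels and Correlated Interests}
\label{sec:hidden}

\subsection{Hidden Levels}
Estimating the consumer's state is a central concern of~\cite{hss}. By Corollary~\ref{cor:value}, knowing the level of an optimal Markov consumer is worth nothing in the limit. Against a diary consumer, the entire gain from tracking depends on it.

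\begin{theorem}
\label{thm:hidden}
Let $\alpha\in(0,1)$ and $g>\rhi$. For all $\beta$ close enough to one, there is an admissible consumer with two levels, whose kernel depends on the date but not on past interests, against whom every uninformed policy has $J\le g$.
\end{theorem}

\subsection{Correlated Interests}
Interests often persist from one period to the next. The two benchmarks then bracket the value.

\begin{corollary}
\label{cor:corr}
Let the interests be stationary with marginal $p$, and suppose that $\Prob(S_0=s,S_t=s')\to p(s)p(s')$ as $t\to\infty$ for all $s,s'$. Let the retailer be informed, and let $\alpha=e^{-K\eps}$ with $\eps>0$. For either type of consumer,
\[
F(\eps)-\frac{r_{\max}}{K\eps}\le\liminf_{\beta\to1}v\le\limsup_{\beta\to1}v\le U(\eps).
\]
\end{corollary}

This covers stationary, irreducible and aperiodic Markov interests. Both results are proved in Appendix~\ref{app:hidden}.

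\section{Conclusions}
\label{sec:concl}
When a finite-state consumer chooses her own reactions, the behavioral model of privacy leads back to the formal ones. With i.i.d.\ interests, a patient retailer and many levels, a time-invariant consumer holds the retailer to the profit of an LDP mechanism with parameter $\log(1/\alpha)/K$. This gives the parameter a behavioral meaning: it is the evidence she demands before reacting, divided by the number of levels in which she can store it. With a diary she holds an informed retailer to the mutual information benchmark when the profit takes two values, and she holds an uninformed retailer to the profit of a blind offer.

Several questions remain open. We have only bounds for correlated interests, and for diary consumers facing an informed retailer with a general profit function. The optimal ladder uses $p$ and $r$, and we do not know how many levels one consumer needs in order to enforce all LDP inequalities simultaneously. Finally, the consumer here commits to an optimal chain. The retailer's guarantees apply to every admissible chain of the stated type, but real consumers may enforce less.

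\appendices

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}
\begin{IEEEproof}
Write $g=U(\eps)$.

\emph{Part (b).} The score $z=r-\nu^*$ satisfies $-\E\,z(S,x)\le g-\rlo$. Lemma~\ref{lem:ladder}(b) with $\gamma=g$ therefore gives admissibility. Since $S_t$ is independent of $G_t$, the term $\nu^*(S_t)$ in $r=z+\nu^*$ contributes $g(1-A)$ to $J$. By Lemma~\ref{lem:ladder}(a), the term $z$ contributes at most $gA+KB/T$.

\emph{Part (a).} Let $h(k)\ge0$ be the informed retailer's optimal profit from state $k$. Suppose that $V:=\max_kh(k)<g$. Let $Q$ be as in Lemma~\ref{lem:dual}(b), and put $m=g-\E_Qr$, so that $m\ge g-\rhi>0$. The Bellman equation can be written as $h(k)=\E\,\nu_k(S)$, where
\begin{equation}
\label{eq:bellman}
\nu_k(s)=\max_x\big\{r(s,x)\one_\cN(k)+T(\Lambda h(k,s,x)-h(k))\big\}.
\end{equation}
Define $\mathcal D\psi(k)=T(\E_Q\Lambda\psi(k,S,X)-\psi(k))$. Averaging \eqref{eq:bellman} gives
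\begin{equation}
\label{eq:drift}
\mathcal Dh(k)\le h(k)-\one_\cN(k)\,\E_Qr .
\end{equation}
Let $\omega_k=(1-\beta)\sum_t\beta^t\Prob(G_t=k)$ when coupons are i.i.d.\ with law $Q$, and let $a=\sum_{k\in\cA}\omega_k\le\alpha$. The balance equation for $\omega$ states that, for every $\psi$,
\begin{equation}
\label{eq:balance}
\sum_k\omega_k\big(\mathcal D\psi(k)-\psi(k)\big)=-\psi(G_0).
\end{equation}

Number the levels $1,\dots,n$, where $n\le K$, so that $h(1)\ge\dots\ge h(n)$. Fix a level $i$ and set
\[
\psi=\min\{h,h(i)\},\qquad d(k)=\mathcal D\psi(k)+h(i)-\psi(k).
\]
By \eqref{eq:balance}, $\sum_k\omega_kd(k)=h(i)-\psi(G_0)\ge0$. We bound $d$ in three cases.

Case 1: $h(k)\ge h(i)$. Then $\psi$ is maximal at $k$, so $d(k)=\mathcal D\psi(k)\le0$.

Case 2: $h(k)\le h(i)$. Then $\psi\le h$ with equality at $k$, so $\mathcal D\psi(k)\le\mathcal Dh(k)$. By \eqref{eq:drift}, $d(k)\le h(i)-\one_\cN(k)\E_Qr$. This is at most $m$ if $k\in\cN$ and at most $V$ if $k\in\cA$.

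Case 3: $k=i$. Here $\Lambda\psi\le\min\{\Lambda h,h(i)\}$, so \eqref{eq:bellman} gives
\[
T\big(\Lambda\psi(i,s,x)-\psi(i)\big)\le-\big(r(s,x)-\nu_i(s)\big)^+ .
\]
Since $\E\,\nu_i(S)=h(i)\le g$, Lemma~\ref{lem:dual}(b) yields $d(i)\le-m/(e^\eps-1)$.

Use Case 1 for the levels before $i$, Case 3 for $i$, and Case 2 for the levels after $i$. Every $\alerted$ state has $d\le V$ by Case 1 or Case 2. With $Z_i=m\sum_{k=i}^n\omega_k+Va$, we obtain
\[
m\,\omega_i\le(e^\eps-1)Z_{i+1},\qquad\text{that is,}\qquad Z_i\le e^\eps Z_{i+1}.
\]
Iterating gives $m(1-a)+Va\le e^{K\eps}Va$. Therefore
\[
m\le V\odds(\alpha)(e^{K\eps}-1)\le\frac Vg(g-\rhi)<m,
\]
which is a contradiction.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:dp} and Corollaries~\ref{cor:value} and~\ref{cor:oper}}
\label{app:dp}
We use the Markov chain tree theorem~\cite{lr,at}. For a finite chain with one recurrent class, the stationary probability of $k$ is proportional to the total weight of the spanning trees directed toward $k$. The weight of a tree is the product of the transition probabilities on its edges.

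\begin{IEEEproof}[Proof of Theorem~\ref{thm:dp}]
(a) The discounted occupation measure of a chain is the stationary law of the chain that restarts from $G_0$ with probability $1-\beta$ in each step. The restarted chain has one recurrent class. Let $P_W$ and $P_Q$ be its transition matrices under $\pi_W$ and under i.i.d.\ coupons with law $Q$. Their rows agree on $\cA$. On $\cN$, Lemma~\ref{lem:dual}(a) and $c\le1\le ce^\eps$ give $cP_Q\le P_W\le ce^\eps P_Q$ entrywise.

Let $n=|\cN|$. A tree rooted in $\cA$ has $n$ edges that start in $\cN$, and a tree rooted in $\cN$ has $n-1$. Passing from $P_Q$ to $P_W$ thus multiplies the stationary odds of $\cA$ by at most $(ce^\eps)^n/c^{n-1}\le e^{K\eps}$. Under $P_Q$ these odds are at most $\odds(\alpha)$.

(b) The function
\[
z(u,x)=\one\{x\in D\}\Big(\frac{\one\{u=s\}}{p(s)}-e^\eps\frac{\one\{u=s'\}}{p(s')}\Big)
\]
is an $\eps$-score with $|z|\le B'$, and we may take $M=e^\eps-1$. Apply Lemma~\ref{lem:ladder} to the ladder $(z,\gamma,B'/T)$. Part (b) of the lemma gives $a^*=\alpha$. The left side of part (a) equals $\mu(D\mid s)-e^\eps\mu(D\mid s')$.
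\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:value}]
Here $\odds(\alpha)=1/(e^{K\eps}-1)$. Theorem~\ref{thm:exact}(b) gives $v\le U(\eps)+KB/T$ once $T\ge B/U(\eps)$.

For the lower bound, let $W$ attain $U(\eps)$, and take $c$ and $Q$ from Lemma~\ref{lem:dual}(a). For $\theta\in(0,1)$, the channel $W'=(1-\theta)W+\theta Q$ is $\eps'$-LDP with
\[
e^{\eps'}=\frac{(1-\theta)ce^\eps+\theta}{(1-\theta)c+\theta}<e^\eps .
\]
By Theorem~\ref{thm:dp}(a), $A(\pi_{W'})\to0$ as $K\to\infty$, uniformly in $\beta$ and in the consumer. Moreover $J(\pi_{W'})=(1-A(\pi_{W'}))\E_{W'}r$ and $\E_{W'}r\ge(1-\theta)U(\eps)$. Let $\theta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:oper}]
Theorem~\ref{thm:dp}(a) gives the upper bound. A consumer who ignores coupons can have $A=\alpha$, which gives the lower bound when $\eps(W)=0$.

Otherwise let $0<\eps<\eps(W)$, and choose $x,s,s'$ with $d=W(x\mid s)-e^\eps W(x\mid s')>0$. Under $\pi_W$ we have $\mu=(1-A)W$. Theorem~\ref{thm:dp}(b) with $D=\{x\}$ gives $d(1-A)\le\gamma A+KB'/T$. Letting $\beta\to1$ yields $\Gamma_K(W)\ge d/\gamma\ge d\,e^{(K-1)\eps}\odds(\alpha)$.
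\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:mi}}
\label{app:mi}
We use the Hardy--Littlewood rearrangement inequality~\cite{hlp} in the following form. Let $\Theta$ be uniform on $[0,1]$, let $w$ be bounded and decreasing, and let $Y$ be a bounded variable on the same space with nondecreasing quantile function $q_Y$. Then
\begin{equation}
\label{eq:hl}
\E[w(\Theta)Y]\ge\int_0^1w(u)q_Y(u)\,du .
\end{equation}

\begin{IEEEproof}[Proof of part (a)]
Let $Q$ be the law from Lemma~\ref{lem:blahut} for $\eps=L/K$. Put
\[
w(u)=\frac1{u+\alpha},\qquad f_s(y)=R\log\sum_xQ(x)e^{y\,r(s,x)/R}.
\]
Then $\int_0^1w=L$ and $K\,\E f_S(L/K)=L\,F(L/K)$. Each $f_s$ is convex, with $f_s(0)=0$ and $0\le f_s'\le r_{\max}$.

\emph{Step 1: a potential.} Given $S_0,\dots,S_{t-1}$, let $h_t(k)$ be the informed retailer's optimal continuation profit from state $k$ at time $t$. Given the same history, let $\omega_t$ be the conditional law of $G_t$ when coupons are i.i.d.\ with law $Q$. Suppressing the interests in $\Lambda_t$, we have
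\begin{align}
h_t(k)&=\E\Big[\max_x\Big\{(1-\beta)r(S_t,x)\one_\cN(k)+\beta\sum_j\Lambda_t(j\mid k,x)h_{t+1}(j)\Big\}\Bigm|S_0,\dots,S_{t-1}\Big],\label{eq:bell2}\\
\omega_{t+1}(j)&=\sum_{k,x}\omega_t(k)Q(x)\Lambda_t(j\mid k,x).\label{eq:flow}
\end{align}
Both identities use that the interests are exogenous, so that $G_t$ and $S_t$ are independent given the earlier interests.

Cut $[0,1]$ into consecutive intervals $I_k$ of lengths $\omega_t(k)$, one for each state, in increasing order of $h_t(k)$. Define
\[
\eps_k=\int_{I_k}w,\qquad\Psi_t=\sum_k\eps_kh_t(k).
\]
The budgets $\eps_k$ sum to $L$. The potential $\Psi_t$ is the right side of \eqref{eq:hl} for $Y=h_t(G)$ with $G\sim\omega_t$. Since $G_0$ is fixed, $\Psi_0=L\sup_\pi J(\pi)$.

\emph{Step 2: one period.} Given $S_t=s$, cut each $I_k$ into consecutive intervals $I_{k,x}$ of lengths $\omega_t(k)Q(x)$, in decreasing order of $r(s,x)$. Put $\eps_{k,x}=\int_{I_{k,x}}w$. For $\eps_k>0$, bound the maximum in \eqref{eq:bell2} from below by the average with weights $\eps_{k,x}/\eps_k$. As $\eps_k$ is determined by $S_0,\dots,S_{t-1}$, this gives
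\begin{equation}
\label{eq:onestep}
\E\Psi_t\ge(1-\beta)\,\E\sum_{k\in\cN}\sum_x\eps_{k,x}r(S_t,x)+\beta\,\E\sum_{k,x,j}\eps_{k,x}\Lambda_t(j\mid k,x)h_{t+1}(j).
\end{equation}

\emph{Step 3: the continuation term.} Fix $S_0,\dots,S_t$. Draw $\Theta$ uniformly, let $(k,x)$ index the interval that contains it, and draw $j$ from $\Lambda_t(\cdot\mid k,x)$. The last sum in \eqref{eq:onestep} is the mean of $w(\Theta)h_{t+1}(j)$. By \eqref{eq:flow}, $j$ has law $\omega_{t+1}$. By \eqref{eq:hl}, the sum is therefore at least $\Psi_{t+1}$.

\emph{Step 4: the current profit.} If $I_k=[u,u+\omega_t(k)]$, then $e^{\eps_k}-1=\omega_t(k)/(u+\alpha)$. The integral of $w$ over the initial fraction $q$ of $I_k$ is thus $\log(1+q(e^{\eps_k}-1))$. For $y\in[0,1]$, the coupons with $\xi(s,x)>y$ fill an initial fraction of $I_k$ equal to their $Q$-probability. Writing $\xi=\int_0^1\one\{\xi>y\}\,dy$, we get
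\begin{align*}
\sum_x\eps_{k,x}r(s,x)&=\eps_kr_{\min}+R\int_0^1\log\sum_xQ(x)e^{\eps_k\one\{\xi(s,x)>y\}}\,dy\\
&\ge\eps_kr_{\min}+R\log\sum_xQ(x)e^{\eps_k\xi(s,x)}=f_s(\eps_k).
\end{align*}
The inequality is Jensen's, applied to the convex function $\zeta\mapsto\log\sum_xQ(x)e^{\zeta(x)}$.

Let $L_\cA=\sum_{k\in\cA}\eps_k$. Since $w\le1/\alpha$, we have $L_\cA\le\omega_t(\cA)/\alpha$. The remaining budget $L-L_\cA$ is shared by at most $K$ levels. Convexity and $f_s(0)=0$ give
\[
\sum_{k\in\cN}f_s(\eps_k)\ge Kf_s\Big(\frac{L-L_\cA}K\Big)\ge Kf_s\Big(\frac LK\Big)-\frac{r_{\max}}{\alpha}\,\omega_t(\cA).
\]

\emph{Step 5: summation.} Substituting Steps 3 and 4 into \eqref{eq:onestep} yields
\[
\E\Psi_t\ge(1-\beta)\Big(L\,F(L/K)-\frac{r_{\max}}\alpha\,\E\,\omega_t(\cA)\Big)+\beta\,\E\Psi_{t+1}.
\]
Admissibility gives $(1-\beta)\sum_t\beta^t\E\,\omega_t(\cA)\le\alpha$. The potential is bounded, so iterating gives $\Psi_0\ge L\,F(L/K)-r_{\max}$. Divide by $L$.
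\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
Now $\xi_t=\xi(S_t,X_t)\in\{0,1\}$. Take $\nu$ from Lemma~\ref{lem:blahut}; its values lie in $[0,1]$. Put $g=F(\eps)$ and
\[
N_t=\sum_{i<t}\nu(S_i),\qquad c_t=\lfloor N_{t+1}\rfloor-\lfloor N_t\rfloor\in\{0,1\}.
\]
The consumer has levels $0,\dots,K-1$ and starts at $0$. She moves to $G_t+\xi_t-c_t$, truncated to this range. Call the event $G_t+\xi_t-c_t=K$ an \emph{overflow}, and let $O_t$ be its indicator. At an overflow she instead becomes $\alerted$ forever with probability $R/(Tg)$.

\emph{Profit.} While she is $\normal$, put $H_t=g+(R/T)(K-G_t+N_t-\lfloor N_t\rfloor)$, which is at least $g$. Put $H_t=0$ afterwards. If she remains $\normal$, then $T(H_{t+1}-H_t)\le R(\nu(S_t)-\xi_t+O_t)$. The chance of an alert lowers the conditional mean of $TH_{t+1}$ by at least $RO_t$. Hence, conditionally on the past, on $S_t$ and on $X_t$, and while she is $\normal$,
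\[
(1-\beta)r(S_t,X_t)+\beta\,\E H_{t+1}\le(1-\beta)\big(r_{\min}+R\nu(S_t)\big)+\beta H_t .
\]
Averaged over $S_t$, the right side is $(1-\beta)g+\beta H_t\le H_t$. Summing gives $J\le H_0=g+KR/T$.

\emph{False alerts.} Fix the coupon sequence. Suppose that an overflow occurs at time $t$, and let $j\le t$ be the last time with $G_j=0$. Then $\sum_{i=j}^t(\xi_i-c_i)\ge K$, and hence $\sum_{i=j}^t(\xi_i-\nu(S_i))>K-1$. The factors $e^{\eps(\xi_i-\nu(S_i))}$ are independent, and have mean at most one by Lemma~\ref{lem:blahut}. Their partial products, taken backward from $t$, form a nonnegative supermartingale. The maximal inequality bounds the probability of an overflow at time $t$ by $e^{-(K-1)\eps}$. Therefore
\[
A\le\sum_{t\ge0}\beta^{t+1}\frac R{Tg}\,e^{-(K-1)\eps}=\frac Rg\,e^{-(K-1)\eps}.
\]
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:hidden} and Corollary~\ref{cor:corr}}
\label{app:hidden}
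\begin{IEEEproof}[Proof of Theorem~\ref{thm:hidden}]
Choose $g'$ with $\rhi<g'<\min\{g,r^*\}$, and let $\ell(s,x)=\max_{x'}r(s,x')-r(s,x)\ge0$. For each $x$, the variable $r^*-g'-\ell(S,x)$ has negative mean. We can therefore fix $\eta>0$ such that
\[
\kappa:=\max_x\E\,e^{\eta(r^*-g'-\ell(S,x))}<1 .
\]
Fix $n$ with $\kappa^n\le\alpha\eta g'$. Take $\beta$ so close to one that $g'\beta^{-n}\le g$ and
\[
\zeta:=\frac{(1-\beta)e^{\eta n(r^*-g')}}{\eta g'}\le1 .
\]

Divide time into blocks of length $n$. Unless already $\alerted$, the consumer begins each block at the level ``suspicious.'' In each period she passes to the level ``reassured'' with probability $1-e^{-\eta\ell(S_t,X_t)}$, and then stays there for the rest of the block. If she is still suspicious after the last draw of the block, she becomes $\alerted$ forever with probability $\zeta$.

An uninformed retailer observes nothing about her draws within a block. Given the interests and coupons of the block, the probability of an alert is thus
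\[
\zeta e^{-\eta\sum_t\ell(S_t,X_t)}=\frac{1-\beta}{\eta g'}\,e^{\eta Y},\qquad Y=\sum_{t\in\text{block}}\big(r^*-g'-\ell(S_t,X_t)\big).
\]
For a fixed coupon sequence, $\E e^{\eta Y}\le\kappa^n$. Each block then causes an alert with probability at most $(1-\beta)\alpha$, which implies $A\le\alpha$.

Now take any uninformed policy, and let $\sigma_b$ be the probability that she is $\normal$ in block $b=0,1,\dots$. Given this event, the expected undiscounted profit of the block is $ng'+\E Y$. Since $e^{\eta Y}\ge\eta Y$, the conditional probability of an alert is at least $(1-\beta)\E Y/g'$. Using $n(1-\beta)\beta^n\le1-\beta^n$, we obtain
\begin{align*}
J&\le g'\sum_b\beta^{nb}\big(n(1-\beta)\sigma_b+\sigma_b-\sigma_{b+1}\big)\\
&\le g'\beta^{-n}\sum_b\big(\beta^{nb}\sigma_b-\beta^{n(b+1)}\sigma_{b+1}\big)=g'\beta^{-n}\le g .
\end{align*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:corr}]
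The lower bound follows from Theorem~\ref{thm:mi}(a), because $L\ge K\eps$. For the upper bound, fix $\gamma>U(\eps)$ and $\delta>0$, and use the ladder $(r-\nu^*,\gamma,\delta)$.

We first prove an averaging statement. Let $f_t(k,\cdot)$ be deterministic functions of $p$-mean zero, bounded by a constant $C$. We claim that
\begin{equation}
\label{eq:avg}
(1-\beta)\,\E\sum_t\beta^tf_t(G_t,S_t)\to0\qquad\text{as }\beta\to1,
\end{equation}
uniformly over such functions and over policies. The correlation assumption and a second moment bound give numbers $e_n\to0$ such that $\E|\sum_{t\in\text{block}}f_t(k,S_t)|\le Cne_n$ for every state $k$ and every block of length $n$. Within each block, replace $\beta^t$ and $G_t$ by their values at the start of the block. The ladder moves with probability $O(1-\beta)$ per period, so this changes the expression in \eqref{eq:avg} by $O(n(1-\beta))$. Summing over the $K+1$ states bounds the absolute value of what remains by $(K+1)Ce_n\,n(1-\beta)/(1-\beta^n)$. Letting $\beta\to1$ and then $n\to\infty$ proves \eqref{eq:avg}.

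Apply \eqref{eq:avg} to $\one_\cN(k)(\nu^*(s)-U(\eps))$. With Lemma~\ref{lem:ladder}(a), this gives
\[
J\le\gamma A+K\delta+U(\eps)(1-A)+o(1)\le\gamma+K\delta+o(1).
\]
Next fix a coupon sequence $(x_t)$, and take $\phi$ from the proof of Lemma~\ref{lem:ladder}(b) with $M=U(\eps)$. The function $T(\Lambda\phi(k,s,x_t)-\phi(k))$ does not depend on $\beta$. Apply \eqref{eq:avg} to this function minus its $p$-mean. Together with \eqref{eq:phi}, this gives $A\le a^*+o(1)$ uniformly in the sequence. Since $\gamma>M$, we have $a^*<e^{-K\eps}$, so the ladder is admissible for $\beta$ near one. Finally, let $\gamma\downarrow U(\eps)$ and $\delta\downarrow0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{IEEEproof}
The first row follows from Corollary~\ref{cor:value}. It also gives the upper bound $U(\eps)$ for diary consumers.

For a diary consumer and an informed retailer, Theorem~\ref{thm:mi}(a) gives $v\ge F(\eps)-r_{\max}/(K\eps)$. If $r$ takes two values, apply Theorem~\ref{thm:mi}(b) with any $\eps'>\eps$. That consumer is admissible at $e^{-K\eps}$ for large $K$, so $\limsup_{\beta\to1}v\le F(\eps')$. Let $\eps'\downarrow\eps$.

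For a diary consumer and an uninformed retailer, Theorem~\ref{thm:hidden} gives $\limsup_{\beta\to1}v\le\rhi$ for every $K\ge2$. Always sending the best blind coupon gives $v\ge(1-e^{-K\eps})\rhi$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{duhigg} C. Duhigg, ``How companies learn your secrets,'' \emph{The New York Times Magazine}, Feb. 2012.
\bibitem{hss} C. Huang, L. Sankar, and A. D. Sarwate, ``Designing incentive schemes for privacy-sensitive users,'' arXiv:1508.01818, 2015.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. Theory of Cryptography Conf.}, 2006.
\bibitem{klnrs} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, vol. 40, 2011.
\bibitem{kov} P. Kairouz, S. Oh, and P. Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
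\bibitem{clpr} R. Cummings, K. Ligett, M. M. Pai, and A. Roth, ``The strange case of privacy in equilibrium models,'' arXiv:1508.03080, 2015.
\bibitem{iwk} I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{csv} Y. Chen, O. Sheffet, and S. Vadhan, ``Privacy games,'' arXiv:1410.1920, 2014.
\bibitem{bos} T. Berg, O. Ordentlich, and O. Shayevitz, ``Statistical inference with limited memory: A survey,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 5, 2024.
\bibitem{hc} M. E. Hellman and T. M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.
\bibitem{lr} F. T. Leighton and R. L. Rivest, ``Estimating a probability using finite memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{cover} T. M. Cover, ``Hypothesis testing with finite statistics,'' \emph{Ann. Math. Statist.}, vol. 40, 1969.
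\bibitem{mp} M. A. Managoli and V. M. Prabhakaran, ``Memory constrained adversarial hypothesis testing,'' preprint (cited from memory; no result of it is used here).
\bibitem{bgt} B. A. Bash, D. Goeckel, and D. Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, 2013.
\bibitem{hwp} K.-W. Huang, H.-M. Wang, and H. V. Poor, ``On covert communication against sequential change-point detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{ekmekci} M. Ekmekci, ``Sustainable reputations with rating systems,'' \emph{J. Econ. Theory}, vol. 146, 2011.
\bibitem{monte} D. Monte, ``Bounded memory and permanent reputations,'' \emph{J. Math. Econ.}, vol. 49, 2013.
\bibitem{bl} A. E. Bernardo and O. Ledoit, ``Gain, loss, and asset pricing,'' \emph{J. Political Economy}, vol. 108, 2000.
\bibitem{blahut} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, 1972.
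\bibitem{page} E. S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol. 41, 1954.
\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{at} V. Anantharam and P. Tsoucas, ``A proof of the Markov chain tree theorem,'' \emph{Statist. Probab. Lett.}, vol. 8, 1989.
\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge Univ. Press, 1952.
\end{thebibliography}
\end{document}
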